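# Diagonalizing State Spaces over Long Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A state space model (SSM) is cheapest to run when its state matrix is diagonal. S4 avoided this form because the eigenvectors of the HiPPO matrix are exponentially ill-conditioned in the state size $N$. A small perturbation improves the conditioning, but its effect accumulates along the sequence, and the published bounds are polynomial in both $N$ and the length $L$. We determine the cost of diagonalization up to the value of an exponent. Let $\ell=\log\min(N,L)$. We prove that (i) every contractive SSM, with any number of input channels, can be replaced by one with the same number of states, state error at most $\varepsilon$ on all inputs of unit energy, and eigenvector condition number $(\ell/\varepsilon)^{O(1)}$, and (ii) a condition number $(\ell/\varepsilon)^{\Omega(1)}$ is necessary in the worst case. Diagonalization therefore costs $\Theta(\log\log\min(N,L)+\log(1/\varepsilon))$ bits. The result includes $L=\infty$. As a consequence, all powers of any contraction are approximated at once by the powers of a single matrix whose eigenvector condition number is polylogarithmic in the dimension.

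## 1 Introduction

A basic question about linear recurrent layers is whether anything is lost by making them diagonal. Gu, Goel and Ré [10] met this question in designing S4. A diagonal state matrix would reduce their convolution kernel to a Vandermonde product. However, they showed that the eigenvector matrix for HiPPO [9] has entries as large as $2^{4N/3}$. This led them to the normal plus low-rank (NPLR) parameterization, which needs only a unitary change of basis.

Later models returned to diagonal matrices, both with one input channel per SSM [11, 12] and with many [19]. The usual justification is that diagonalizable matrices are dense. Density does not answer the objection of [10], which concerns conditioning. Yu et al. [21] therefore proposed perturbing the state matrix before diagonalizing it, using results on approximate diagonalization [2, 6].

Those results control a single step of the recurrence. To control $L$ steps they must be applied with a perturbation of size about $\varepsilon/L$. The theorem of [2] then gives condition number $O(N^{3/2}L/\varepsilon)$. This is weakest on long sequences and gives nothing on an unbounded stream.

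We show that the true cost is exponentially smaller, but unbounded. Let $\kappa^*(N,L,\varepsilon)$ be the condition number needed in the worst case to reproduce the state of an SSM to accuracy $\varepsilon$ for $L$ steps, without adding states. Our main result is
$$
(\ell/\varepsilon)^{1/4}\ \lesssim\ \kappa^*(N,L,\varepsilon)\ \lesssim\ (\ell/\varepsilon)^{96},
\qquad \ell=\log\min(N,L).
$$

**Towards a quantitative theory of diagonal SSMs.** The two bounds have the following consequences.

- *Unbounded streams.* One diagonal model, with condition number polylogarithmic in $N$, is accurate at all lengths. No spectral gap is needed. This covers HiPPO at every step size.
- *Arbitrarily wide layers.* At length $L$, the bound is polylogarithmic in $L$ and independent of the numbers of states and channels. A bound of this kind also holds for the layer's outputs.
- *A limit to diagonal models.* An explicit NPLR model of rank about $\log N$ forces condition number $\Omega(\sqrt{\log N})$ at constant accuracy. No bound in terms of $\varepsilon$ alone holds over long sequences.

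## 2 Background: State Spaces and Conditioning

Sections 2.1 to 2.3 define the models, their normalization, and the quantity to be estimated. Norms are Euclidean or operator norms unless marked otherwise. Logarithms of sizes are to base 2, and $\lesssim$ hides an absolute constant.

### 2.1 The Recurrent and Convolutional Representations

A discrete SSM with $N$ states and $H$ input channels is
$$
x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k,\qquad x_{-1}=0,
$$
where $A\in\mathbb C^{N\times N}$ and $B\in\mathbb C^{N\times H}$. It is **stable** if $A$ has spectral radius less than 1. The state is a convolution of the input with the blocks of the Krylov matrix
$$
\mathcal K_L(A,B)=[\,B,\ AB,\ \dots,\ A^{L-1}B\,],\qquad 1\le L\le\infty .
$$
We write $\mathcal O(A,C)$ for the block column $(CA^k)_{k\ge0}$, which maps a state to the outputs it produces.

### 2.2 Contractive SSMs and HiPPO

Conditioning is meaningful only after the state has been normalized. We call a stable pair $(A,B)$ **contractive** if $AA^*+BB^*\preceq I$, and **orthogonal** if equality holds. By telescoping, $\|\mathcal K_\infty\|\le1$ in the first case, and $\mathcal K_\infty$ has orthonormal rows in the second. Every stable reachable pair becomes orthogonal after conjugation by $(\mathcal K_\infty\mathcal K_\infty^*)^{1/2}$.

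The HiPPO matrix of [10], with $B_n=\sqrt{2n+1}$, satisfies $A+A^*=-I-BB^*$. Put $R=(I-\Delta A/2)^{-1}$. Its bilinear discretization $\overline A=R(I+\Delta A/2)$, $\overline B=\Delta RB$ satisfies
$$
I-\overline A\,\overline A^*=-\Delta R(A+A^*)R^*\succeq \overline B\,\overline B^*/\Delta .
$$
Thus $(\overline A,\overline B/\sqrt\Delta)$ is contractive in the original HiPPO coordinates, for every step size $\Delta$.

### 2.3 The Cost of Diagonalization

Let $\kappa_V(A)$ be the infimum of $\|V\|\|V^{-1}\|$ over all diagonalizations $A=V\Lambda V^{-1}$. Its logarithm is the standard estimate of the number of bits lost by working in the eigenbasis.

**Definition 1.** A pair $(A',B')$ **$\varepsilon$-tracks** a pair $(A,B)$ of the same dimensions **up to length $L$** if
$$
\|\mathcal K_L(A,B)-\mathcal K_L(A',B')\|\le\varepsilon .
$$
Equivalently, $\|x_k-x_k'\|\le\varepsilon\|u\|_2$ for all inputs $u$ and all $k<L$.

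**Definition 2.** For a contractive pair, take the infimum of $\kappa_V(A')$ over all pairs that $\varepsilon$-track it up to length $L$. Then $\kappa^*(N,L,\varepsilon)$ is the supremum of this quantity over contractive pairs with at most $N$ states and any number of channels.

## 3 Method: Diagonalizing at Every Timescale

Section 3.1 describes the obstruction that appears on long sequences. Section 3.2 outlines the construction and states the upper bound. Section 3.3 gives the consequences. Proofs are in Appendices B and C.

### 3.1 Motivation: A Chain of Delay Lines

Consider a memory in which channel $j$ receives an echo of channel $j-1$, halved and delayed by $2^{j-1}$ steps. This memory retains the latest input of every channel, so a diagonal model of it must have a large total decay rate. Yet every exponential that is close to the memory has a large component in the last channel. Many modes are thus forced to overlap in one direction.

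**Theorem 1 (Obstruction).** *For every $H\ge1$ there is an orthogonal SSM with $H$ channels and $n=2^H-1$ states, whose state matrix is unitary plus rank at most $H$, with the following property. Every $(A',B')$ that $\frac1{144}$-tracks it up to length $2n$ has $\kappa_V(A')\ge\sqrt H/12$.*

The obstruction grows with the number of overlapping timescales. The next result shows that no obstruction is worse by more than a power.

### 3.2 The Construction: Separate, Then Round

A mode with eigenvalue $\lambda$ lives for about $1/(1-|\lambda|)$ steps, so the permissible perturbation depends on $\lambda$. We therefore perturb the transfer function rather than the state matrix. The construction combines three techniques.

- We divide the unit disk into cells whose size is proportional to their distance from the circle. The cells that matter form a **Carleson family** with a logarithmic constant, however wide the range of timescales.
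- We maximize a penalized **log-determinant** over perturbations attached to the cells. Rank-one variations show that the maximizer is small in operator norm and separates the poles in different cells.
- Inside each cell we repeat this argument on a fine grid, and then **round** the spectrum to the grid by a fixed-point argument.

The last step is a statement about one matrix.

**Proposition 2 (One step).** *If $\|A\|\le1$ and $0<\eta\le\frac12$, there is $A'$ with $\|A-A'\|\le\eta$ and $\kappa_V(A')\lesssim\eta^{-31}$.*

Used directly, Proposition 2 would lose a power of $L$. The first two techniques reduce this loss to a power of $\ell$.

**Theorem 3 (Diagonalization).** *Let $N\ge2$, $2\le L\le\infty$, $0<\varepsilon\le1$ and $\ell=\log\min(N,L)$. Every contractive SSM with at most $N$ states is $\varepsilon$-tracked up to length $L$ by a stable pair $(A',B')$ with*
$$
\kappa_V(A')\lesssim(\ell/\varepsilon)^{96}.
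$$

### 3.3 Precision, Matrix Powers and Layer Outputs

The two theorems, with a $2\times2$ example, determine the order of $\log\kappa^*$.

**Theorem 4 (Cost of diagonalization).** *For $N,L\ge2$ and $0<\varepsilon\le\frac1{144}$,*
$$
(\ell/\varepsilon)^{1/4}\lesssim\kappa^*(N,L,\varepsilon)\lesssim(\ell/\varepsilon)^{96}.
$$

The case $L=\infty$ can be stated without reference to inputs.

**Corollary 3.1 (All powers).** *Let $A$ be an $N\times N$ contraction, $N\ge2$, and let $0<\varepsilon\le1$. There is $A'$ with $\kappa_V(A')\lesssim(\varepsilon^{-1}\log N)^{96}$ such that*
$$
\|p(A)-p(A')\|\le\varepsilon\max_{|z|\le1}|p(z)|
$$
*for every polynomial $p$. In particular, $\sup_k\|A^k-A'^k\|\le\varepsilon$.*

For a complete layer, the relevant size is $\|\mathcal K_\infty\|\|\mathcal O\|$. The first factor bounds the state, and the second bounds the effect of a state error on the outputs.

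**Corollary 3.2 (Layer outputs).** *Let $(A,B,C)$ be a stable SSM with $N$ states and any numbers of inputs and outputs. Assume that $u\mapsto y$ has norm at most 1 on square-summable sequences. Let $2\le L<\infty$ and $0<\varepsilon\le1$. There is a stable diagonal SSM $(\Lambda,\widehat B,\widehat C)$ with at most $N$ states such that $\|y-\widehat y\|_2\le\varepsilon\|u\|_2$ on all sequences of length $L$, and*
$$
\|\mathcal K_\infty(\Lambda,\widehat B)\|\,\|\mathcal O(\Lambda,\widehat C)\|\lesssim(\varepsilon^{-1}\log L)^{159}.
$$

Table 1 compares the bounds at a fixed small accuracy.

| Approach | $\log\kappa_V$ | Covers $L=\infty$ |
|---|---|---|
| Exact diagonalization of HiPPO [10] | $\Omega(N)$ | Yes |
| Gaussian perturbation [2] | $O(\log N+\log L)$ | No |
| Optimal, worst case (Theorem 4) | $\Theta(\log\log\min(N,L))$ | Yes |

*Table 1: Bits lost in passing to the eigenbasis.*

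## 4 Conclusion

The exponential ill-conditioning that motivated S4 is a feature of exact diagonalization. Once a small state error is allowed, every contractive SSM has a diagonal replacement of the same size with polylogarithmic conditioning, valid for all time. With many channels, some power of the logarithm is unavoidable.

## A Discussion

**Related Work.** The closest work on SSMs is [21]. It shows that discarding the low-rank part of HiPPO does not approximate the system uniformly, and proposes perturbing before diagonalizing. Rochau [18] obtains diagonal approximants on finite sequences by continuity, without control of their parameters.

Approximate diagonalization was introduced by Davies [6]. Banks et al. [2] proved that a perturbation of relative size $\delta$ achieves $\kappa_V\le4N^{3/2}(1+1/\delta)$. Separation of the spectrum by a grid appears in [1], and a deterministic regularization in [4]. According to [2], Davidson, Herrero and Salinas [5] asked for a one-step bound independent of $N$. Proposition 2 is such a bound. We know of no published proof, so we include one.

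For $H=1$, our problem is related to the approximation of inner functions by interpolating Blaschke products; see [8, 13].

Several ideas in the proofs come from earlier work. The damped functions in Appendix C.3 are those of Jones [14]. Maximizing a product to keep its factors large is a method from plank problems [16]. The rounding lemma uses Friedrichs' method of similar operators [7] and the Fourier treatment of Sylvester equations in [3]. The example in Appendix B was suggested by Treil's codimension-one counterexamples for the matrix corona problem [20].

**Implementation.** The upper bound is an existence theorem. It uses a global maximum of a nonconcave function and Brouwer's theorem, and we do not give an efficient algorithm. The exponents are too large to improve on [2] at current model sizes.

**Limitations and Future Directions.** The exact exponent in Theorem 4 remains undetermined. The approximants are complex and time-invariant. The lower bound keeps the number of states fixed and uses about $\log N$ channels. It therefore does not apply to single-input HiPPO or to diagonal models with extra states. We do not determine the optimal bound for fixed $H$.

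## B Instability of Diagonal Approximations

This section proves Theorem 1 and the lower bound in Theorem 4.

### B.1 The Chain of Delay Lines

*Proof of Theorem 1.* Let $m_j=2^{j-1}$. On square-summable sequences $y=(y_j(k))$, with $1\le j\le H$ and $k\ge0$, define
$$
(\mathcal Ry)_j(k)=y_j(k+m_j)-\tfrac12y_{j-1}(k),\qquad y_0=0.
$$
Then $\|\mathcal R\|\le\frac32$. Let $\mathcal M=\ker\mathcal R$. An element of $\mathcal M$ is determined by the free values $y_j(k)$ with $k<m_j$, and it vanishes for $k\ge n$. So $\mathcal M$ has dimension $n$. It is invariant under the backward shift $S^*$.

Choose an isometry $J:\mathbb C^n\to\mathcal M$, and define $A^*=J^*S^*J$ and $B^*x=(Jx)(0)$. Then $(A,B)$ is orthogonal, $A^n=0$, and $\mathcal K_\infty(A,B)^*=J$. Since $I-AA^*$ has rank at most $H$, the polar decomposition shows that $A$ is unitary plus rank at most $H$.

Suppose that $(A',B')$ $\varepsilon$-tracks this pair up to length $2n$, where $\varepsilon=1/144$. We may assume that $A'$ is diagonalizable.

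**Passing to infinite length.** The matrix $\mathcal K_n(A',B')$ has a right inverse of norm at most $1/(1-\varepsilon)$, and $\|A'^n\mathcal K_n(A',B')\|\le\varepsilon$. Hence $\|A'^n\|\le\frac12$. The part of $\mathcal K_\infty(A',B')$ beyond length $2n$ thus has norm at most $\sum_{i\ge1}2^{-i}\varepsilon=\varepsilon$. Setting $J'=\mathcal K_\infty(A',B')^*$, we get
$$
\|J-J'\|\le\varepsilon':=1/72 .
$$

Write $A'^*=V\operatorname{diag}(\lambda_i)V^{-1}$, and let $v_i$ be the columns of $V$ scaled to unit length. With $c^{(i)}=B'^*v_i$, the sequence $J'v_i=(c^{(i)}\lambda_i^k)_k$ is within $\varepsilon'$ of a unit vector of $\mathcal M$. In particular $|\lambda_i|<1$, and
$$
\|c^{(i)}\|^2\ge(1-\varepsilon')^2(1-|\lambda_i|^2). \tag{1}
$$

**The total decay rate is large.** Let $e_j$ be the unit impulse at time 0 in channel $j$. The element of $\mathcal M$ whose only nonzero free value is $y_j(0)=1$ has squared norm at most $4/3$. So the orthogonal projection $P'$ onto $\mathcal M'=\operatorname{ran}J'$ satisfies
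$$
\|P'e_j\|\ge\frac{\sqrt3/2-\varepsilon'}{1+\varepsilon'}\ge\frac1{\sqrt2}.
$$
The restriction of $S^*$ to $\mathcal M'$ has eigenvalues $\lambda_i$ and squared Frobenius norm $n-\sum_j\|P'e_j\|^2$. Schur's inequality gives
$$
\sum_i(1-|\lambda_i|^2)\ge H/2. \tag{2}
$$

**Every mode uses the last channel.** Fix $i$, and write $c=c^{(i)}$ and $\lambda=\lambda_i$. The operator $\mathcal R$ maps $(c\lambda^k)_k$ to $(r\lambda^k)_k$, where
$$
r_j=\lambda^{m_j}c_j-\tfrac12c_{j-1},\qquad c_0=0 .
$$
Therefore $\|r\|/\|c\|\le\frac32\varepsilon'/(1-\varepsilon')\le1/36$.

The numbers $a_j=|\lambda|^{m_j}$ satisfy $a_{j+1}=a_j^2$. Let $t$ be the number of indices with $a_j\ge3/5$. For $j\le t$ we have $|c_j|\le\frac53|r_j|+\frac56|c_{j-1}|$, so
$$
\|(c_j)_{j\le t}\|\le10\|r\|.
$$
For $t<j<H$ we have $a_{j+1}\le9/25$. Hence $|c_j|\le2|r_{j+1}|+\frac34|c_{j+1}|$, and
$$
\|(c_j)_{t<j<H}\|\le8\|r\|+3|c_H|.
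$$
Together these give $\|c\|\le18\|r\|+4|c_H|$, and thus
$$
|c^{(i)}_H|\ge\|c^{(i)}\|/8. \tag{3}
$$

**The modes overlap.** Each column of $V$ has norm at least $1/\|V^{-1}\|$, so $\|[v_1,\dots,v_n]\|\le\|V\|\|V^{-1}\|$. Also $\|B'\|\le1+\varepsilon'$. Considering the last row of $B'^*[v_1,\dots,v_n]$ and using (1)–(3),
$$
(1+\varepsilon')^2\|V\|^2\|V^{-1}\|^2\ge\sum_i|c^{(i)}_H|^2\ge(1-\varepsilon')^2\frac H{128}.
$$
Hence $\|V\|\|V^{-1}\|\ge\sqrt H/12$. ∎

### B.2 Dependence on the Accuracy

*Proof of the lower bound in Theorem 4.* For $\ell\ge2$, Theorem 1 with $H=\lfloor\ell\rfloor-1$ gives $\kappa^*\gtrsim\sqrt\ell$. For $\ell<2$ this is trivial.

Next take $A=\frac12\begin{pmatrix}0&1\\0&0\end{pmatrix}$ and $B=I/2$. Tracking up to length 2 gives $\|B-B'\|\le\varepsilon$ and $\|AB-A'B'\|\le\varepsilon$, so $\|A-A'\|\le4\varepsilon$. Then $\|A'\|\ge\frac14$ and $\|A'^2\|\le5\varepsilon$. The spectral radius of $A'$ is at most $\sqrt{5\varepsilon}$, so $\kappa_V(A')\ge1/(4\sqrt{5\varepsilon})$.

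The geometric mean of the two bounds gives $\kappa^*\gtrsim(\ell/\varepsilon)^{1/4}$. ∎

## C Construction Details

Appendices C.1 and C.2 prove Proposition 2. Appendix C.3 treats all timescales together, and Appendix C.4 deduces Theorem 3 and the corollaries. The upper bound in Theorem 4 is Theorem 3.

### C.1 Separating the Spectrum

**Lemma C.1.** *Let $F_0$ be a square matrix function, holomorphic on a domain $\Omega$, with $\det F_0\not\equiv0$. For $1\le j\le m$, let $\Gamma_j\subset\Omega$ be a finite union of closed segments of positive length, and let $\mu_j$ be length on $\Gamma_j$ normalized to mass 1. Let $f_j$ be holomorphic on $\Omega$, and let $\omega_j>0$. Suppose that for every $j$,*
$$
|f_j|\ge1\ \text{ on }\Gamma_j,\qquad \sum_i\omega_i\sup_{\Gamma_i}|f_j|\le\beta\omega_j .
$$
*Then for every $\delta>0$ there are matrices $E_j$ with $\|E_j\|\le3\beta\delta$ such that $F=F_0+\sum_jf_jE_j$ is invertible on each $\Gamma_j$, and*
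$$
\int_\Sigma|y^*F(z)^{-1}x|\,d\mu_j\le\frac6\delta\,\mu_j(\Sigma)^{1/2} \tag{4}
$$
*for all unit vectors $x,y$ and Borel sets $\Sigma\subset\Gamma_j$.*

*Proof.* Consider
$$
\Phi(E_1,\dots,E_m)=\sum_i\omega_i\Big(\int\ln|\det F|\,d\mu_i-\delta^{-2}\|E_i\|_{\mathrm F}^2\Big).
$$
This function is finite at 0, is upper semicontinuous by Fatou's lemma, and tends to $-\infty$ at infinity. Choose a maximizer. Then $\det F\not\equiv0$.

Fix $j$ and unit vectors $x,y$, and put $r=y^*F^{-1}x$. Adding $te^{i\theta}xy^*$ to $E_j$ multiplies $\det F$ by $1+te^{i\theta}f_jr$. The average of $\ln|1+e^{i\theta}a|$ over $\theta$ is $\ln^+|a|$. The average increase of $\|E_j\|_{\mathrm F}^2$ is $t^2$. Maximality therefore gives
$$
\sum_i\omega_i\int\ln^+|tf_jr|\,d\mu_i\le\omega_jt^2/\delta^2 .
$$
Keep the term $i=j$ and take $t=e/s$. This yields
$$
\mu_j\{|r|>s\}\le e^2/(\delta s)^2\qquad(s>0). \tag{5}
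$$
Integrating $\min\{\mu_j(\Sigma),e^2/(\delta s)^2\}$ over $s$ proves (4), since $2e<6$.

If $F$ were singular at a point of $\Gamma_j$, some such $r$ would have a pole there. The left side of (5) would then be at least a positive multiple of $1/s$ for large $s$, a contradiction.

So $F$ is invertible on every $\Gamma_i$, and $\Phi$ is smooth near the maximizer. Its derivatives in the directions $xy^*$ and $ixy^*$ of $E_j$ vanish, which gives
$$
2\omega_j\delta^{-2}\,y^*E_j^*x=\sum_i\omega_i\int f_jr\,d\mu_i .
$$
By (4) the right side has modulus at most $6\beta\omega_j/\delta$. Hence $\|E_j\|\le3\beta\delta$. ∎

### C.2 Rounding the Spectrum

Replacing each spectral block by a scalar can be expensive, because the error is amplified by the full change of basis. The next lemma needs bounds only on the individual blocks.

**Lemma C.2.** *Let $\Pi_q$ be orthogonal projections that sum to $I$, indexed by finitely many Gaussian integers $q$. Let $D=\sum_q(z_0+hq)\Pi_q$ with $h>0$. Let $M=V(D+U)V^{-1}$, where $U$ is block diagonal. Suppose that for some $p\ge1$ and all $q$,*
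$$
\|U\|\le ph,\qquad\|V\Pi_q\|\le1,\qquad\|\Pi_qV^{-1}\|\le p .
$$
*Then there is $M'$ with $\|M-M'\|\lesssim p^{14}h$ and $\kappa_V(M')\le3\|V\|\|V^{-1}\|$.*

*Proof.* By translation and scaling, assume $z_0=0$ and $h=1$. Let $0<\sigma<1$ be chosen below. Let $P$ be the spectral projection of $V^*V$ for $[0,\sigma^{-2}]$, and $P'$ that of $V^{-1}V^{-*}$ for $[0,p^2\sigma^{-2}]$. We have $I-P\preceq\sigma^2V^*V$ and $I-P'\preceq\sigma^2p^{-2}V^{-1}V^{-*}$. Therefore
$$
\|VP\|\le\frac1\sigma,\quad\|P'V^{-1}\|\le\frac p\sigma,\quad
\|\Pi_q(I-P)\|\le\sigma,\quad\|(I-P')\Pi_q\|\le\sigma. \tag{6}
$$
We look for a block diagonal $Z$ such that $D+U-PZP'$ is similar to $D$.

**The Sylvester operator.** Write $\operatorname{bd}X=\sum_q\Pi_qX\Pi_q$ and $|X|_*=\max_{q,q'}\|\Pi_qX\Pi_{q'}\|$. Define
$$
X_d=\sum_{q'-q=d}\Pi_qX\Pi_{q'},\qquad \mathcal LX=\sum_{d\ne0}X_d/d .
$$
Then $(\mathcal LX)D-D(\mathcal LX)=X-\operatorname{bd}X$, and $\|X_d\|\le|X|_*$. We claim that for an absolute constant $c_0\ge1$,
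$$
\|\mathcal LX\|\le c_0\sqrt{\|X\|\,|X|_*},\qquad
\|(I-P')(\mathcal LX)\Pi_{q'}\|\le c_0\sqrt\sigma\,\|X\|. \tag{7}
$$

For $\xi\in\mathbb C$, the matrix $\sum_de^{i\operatorname{Re}(\bar\xi d)}X_d$ is unitarily equivalent to $X$. Let $\xi$ have independent centered Gaussian real and imaginary parts of variance $2s$. Then
$$
\mathbb E\big[\bar\xi e^{i\operatorname{Re}(\bar\xi d)}\big]=2is\,\bar d\,e^{-s|d|^2},\qquad \mathbb E|\xi|\le2\sqrt s .
$$
Hence $\|\sum_d\bar de^{-s|d|^2}X_d\|\le s^{-1/2}\|X\|$. Integrating over $0<s<m^{-2}$, where $m\ge1$, gives
$$
\Big\|\sum_{d\ne0}\frac{1-e^{-|d|^2/m^2}}dX_d\Big\|\le\frac{2\|X\|}m .
$$
The rest of $\mathcal LX$ has norm $\lesssim m|X|_*$, because $\sum_{d\ne0}e^{-|d|^2/m^2}/|d|\lesssim m$. Taking $m^2=\|X\|/|X|_*$ proves the first bound in (7).

For the second bound, write $(\mathcal LX)\Pi_{q'}=\big(\sum_{q\ne q'}\Pi_q/(q'-q)\big)X\Pi_{q'}$. The terms with $|q-q'|>m$ sum to a matrix of norm at most $1/m$. By (6), the other terms contribute $\lesssim m\sigma$ after multiplication by $I-P'$. Take $m=\sigma^{-1/2}$.

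**The fixed point.** Set $\alpha=1/(72c_0^2p)$ and $\sqrt\sigma=\alpha/(23c_0p^2)$, so that $1/\sigma\lesssim p^6$. Consider the compact convex set of pairs $(Z,X)$ with
$$
Z=\operatorname{bd}Z,\quad\|Z-U\|\le\alpha,\qquad
\operatorname{bd}X=0,\quad\|X\|\le9p,\quad|X|_*\le2\alpha .
$$
Put $Y=U-PZP'$ and $W=I+\mathcal LX$, and define
$$
(Z,X)\mapsto(Z^+,X^+)=\big(Z+\operatorname{bd}(YW),\ YW-\operatorname{bd}(YW)\big).
$$

We check that this map preserves the set. By (7), $\|\mathcal LX\|\le\frac12$. Also $\|Z\|\le2p$ and $\|Y\|\le3p$, so $\|X^+\|\le9p$. Write
$$
Y=(U-Z)+Y_1,\qquad Y_1=(I-P)Z+PZ(I-P').
$$
By (6) and (7),
$$
|Y_1W|_*\le3p\sigma+2p\big(\sigma+9c_0p\sqrt\sigma\big)\le23c_0p^2\sqrt\sigma=\alpha .
$$
Since $\operatorname{bd}W=I$, we have $Z^+-U=\operatorname{bd}(Y_1W)$, which has norm at most $\alpha$. Finally,
$$
|X^+|_*\le\|U-Z\|\|\mathcal LX\|+|Y_1W|_*\le2\alpha .
$$

Brouwer's theorem gives a fixed point. There $YW=X=WD-DW$, so $D+Y=WDW^{-1}$, with $\|W\|\|W^{-1}\|\le3$. Take $M'=V(D+Y)V^{-1}$. By (6),
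$$
\|M-M'\|=\|VPZP'V^{-1}\|\le2p^2\sigma^{-2}\lesssim p^{14}. \qquad\blacksquare
$$

*Proof of Proposition 2.* Let $1/h$ be a positive integer, and let $\Gamma$ be the grid of mesh $h$ in $[-2,2]^2$. Its length $|\Gamma|$ is at most $40/h$. Apply Lemma C.1 to this single set, with $F_0=zI-A$, $f_1=1$ and $\delta=\eta/6$. We obtain $F=zI-M$ with $\|M-A\|\le\eta/2$. The spectrum of $M$ lies in the open squares of the grid.

For a square $q$ with center $z_q$, inequality (4) gives
$$
\int_{\partial q}|y^*(zI-M)^{-1}x|\,|dz|\le\frac6\delta\sqrt{4h|\Gamma|}\le\frac{76}\delta .
$$
By Cauchy's formula, the spectral projection $P_q$ of $M$ for this square satisfies
$$
\|P_q\|\le p,\qquad\|(M-z_q)P_q\|\le ph,\qquad p=13/\delta .
$$
Note that $p$ does not depend on $h$.

Form $V$ by concatenating orthonormal bases of the ranges of the $P_q$. The hypotheses of Lemma C.2 then hold, with $\Pi_q$ the corresponding coordinate projections. There are $16/h^2$ squares, so $\|V\|\le4/h$ and $\|V^{-1}\|\le4p/h$. Choose $h$ comparable to a sufficiently small multiple of $\eta^{15}$. Lemma C.2 gives $A'$ with $\|A'-M\|\le\eta/2$ and $\kappa_V(A')\le48p/h^2\lesssim\eta^{-31}$. ∎

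### C.3 Treating All Timescales Together

Let $(A,B)$ be orthogonal with $N$ states. Complete the orthonormal rows of $[A\ B]$ to a unitary matrix
$$
\mathcal U=\begin{pmatrix}A&B\\C_0&D_0\end{pmatrix}.
$$
Write $\mathcal K=\mathcal K_\infty(A,B)$ and $\mathcal O=\mathcal O(A,C_0)$. Both $\mathcal K^*$ and $\mathcal O$ are isometries.

**Lemma C.3.** *Let $T=\log(2N)$. If $\|A\|\le1-\gamma$ with $\gamma>0$, one may instead take $T=\log(2/\gamma)$. For $0<\varepsilon\le1$ there is a stable diagonal SSM $(\Lambda,\widetilde B,\widetilde C)$ with $N$ states such that $\widetilde{\mathcal K}=\mathcal K_\infty(\Lambda,\widetilde B)$ and $\widetilde{\mathcal O}=\mathcal O(\Lambda,\widetilde C)$ satisfy*
$$
\|\mathcal O\mathcal K-\widetilde{\mathcal O}\widetilde{\mathcal K}\|\le\varepsilon,\qquad
\|\widetilde{\mathcal O}\|\|\widetilde{\mathcal K}\|\lesssim T^{96}\varepsilon^{-63}.
$$

The proof consists of four reductions and a final assembly.

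**Reduction 0: The transfer function.** Identify a sequence $u$ with $u(z)=\sum_ku_kz^k$. For a bounded matrix function $\Psi$ on the unit circle, define the block Hankel matrix $\mathcal H(\Psi)$ by
$$
v^\top\mathcal H(\Psi)u=\frac1{2\pi i}\oint_{|z|=1}v(z)^\top\Psi(z)u(z)\,dz .
$$
Then $\|\mathcal H(\Psi)\|\le\sup\|\Psi\|$, and $\mathcal H(\Psi)=0$ if $\Psi$ is bounded and holomorphic in the disk $\mathbb D$. Put
$$
G(z)=D_0+C_0(zI-A)^{-1}B,\qquad \Theta(z)=D_0^*+zB^*(I-zA^*)^{-1}C_0^* .
$$
Then $\mathcal H(G)=\mathcal O\mathcal K$, and $\Theta$ is holomorphic near $\overline{\mathbb D}$.

Given $y$, let $x=(I-zA^*)^{-1}C_0^*y$. Then $\mathcal U^*(zx,y)=(x,\Theta(z)y)$. Applying $\mathcal U$ to this identity, and separately taking norms, gives
$$
G=\Theta^{-1},\qquad(zI-A)^{-1}B\,\Theta(z)=(I-zA^*)^{-1}C_0^*, \tag{8}
$$
$$
\|y\|^2-\|\Theta(z)y\|^2=(1-|z|^2)\|x\|^2. \tag{9}
$$
Thus $\Theta$ is contractive in $\mathbb D$ and unitary on the circle. A Schur complement shows that $\det\Theta(z)$ is a unimodular multiple of $\det(zI-A)/\det(I-zA^*)$. This is the Blaschke product whose zeros are the eigenvalues $\lambda_1,\dots,\lambda_N$ of $A$.

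**Reduction 1: A Carleson family of cells.** Cover $\mathbb D$ by the maximal closed dyadic squares $Q$ with $\operatorname{dist}(Q,\mathbb C\setminus\mathbb D)\ge8\operatorname{diam}Q$. Their interiors are disjoint. Let $Q_1,\dots,Q_m$ be those that meet the compact set
$$
\mathcal Z=\{z\in\mathbb D:\sigma_{\min}(\Theta(z))\le\tfrac12\}.
$$
Let $z_j$ and $d_j$ be their centers and diameters, ordered so that $|z_j|$ is nondecreasing. On $Q_j$ we have $8d_j\le1-|z|\le18d_j$. We claim that
$$
\sum_{j:\,|z_j-\zeta|<s}d_j\lesssim Ts\qquad(|\zeta|=1,\ s>0). \tag{10}
$$
Only squares with $d_j\le s$ occur in this sum, and the squares of any one size contribute $\lesssim s$.

If $\|A\|\le1-\gamma$, then (9) gives $1-|z|^2\ge3\gamma^2/4$ on $\mathcal Z$. Only $O(\log(2/\gamma))$ sizes occur, which proves (10) in this case.

For the general case, note that $|\det\Theta|\le\frac12$ on $\mathcal Z$. We have $1-\prod_it_i\le\sum_i(1-t_i)$ for $t_i\in[0,1]$. So every $z\in\mathcal Z$ satisfies, for some $i$,
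$$
1-\Big|\frac{z-\lambda_i}{1-\bar\lambda_iz}\Big|^2\ge\frac3{4N}.
$$
For each $i$ this describes a hyperbolic disk of area $O(N)$. The squares have hyperbolic area and diameter comparable to 1, so each such disk meets $O(N)$ of them. Hence $m\lesssim N^2$. The squares with $d_j\le s/N^2$ therefore contribute $\lesssim s$ in total, and only $O(\log(2N))$ other sizes remain. This proves (10).

We use Carleson's embedding theorem [8, Chapter II]. It states that if a positive measure $\nu$ on $\mathbb D$ satisfies $\nu\{|z-\zeta|<s\}\le Ts$ for all $|\zeta|=1$ and $s>0$, then $\int\|u(z)\|^2d\nu\lesssim T\|u\|_2^2$. The vector case follows by summing over coordinates.

Let $\mathcal C_j$ be the circle $|z-z_j|=2d_j$. On it, $1-|z|$ is comparable to $d_j$. By (10), the theorem applies to length on these circles:
$$
\sum_j\int_{\mathcal C_j}\|u(z)\|^2|dz|\lesssim T\|u\|_2^2. \tag{11}
$$
Applying it to $\sum_jd_j\delta_{z_j}$ and the function $\zeta\mapsto1/(1-\bar z\zeta)$ gives
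$$
\sum_j\frac{d_j(1-|z|^2)}{|1-\bar z_jz|^2}\lesssim T\qquad(z\in\mathbb D). \tag{12}
$$

**Reduction 2: Separating the cells.** Following Jones [14], define
$$
k_j(z)=\frac{1-|z_j|^2}{1-\bar z_jz},\qquad g_j(z)=(1+\bar z_jz)k_j(z),\qquad
f_j=c_1k_j^2\exp\Big(-\frac1T\sum_{i\ge j}g_i\Big).
$$
On $\overline{\mathbb D}$,
$$
\operatorname{Re}g_j(z)=\frac{(1-|z_j|^2)(1-|z_jz|^2)}{|1-\bar z_jz|^2}\ge|k_j(z)|^2 .
$$
For $z\in Q_j$ and $i\ge j$ we have $1-|z_iz|^2\lesssim1-|z|^2$. So (12) gives $\sum_{i\ge j}\operatorname{Re}g_i(z)\lesssim T$. Also $|k_j|\gtrsim1$ on $Q_j$. We can therefore fix an absolute constant $c_1$ such that $|f_j|\ge1$ on $Q_j$.

Comparison with $\int_0^\infty e^{-t/T}dt$ gives, on $\overline{\mathbb D}$,
$$
\sum_j|f_j|\le c_1\sum_j|k_j|^2\exp\Big(-\frac1T\sum_{i\ge j}|k_i|^2\Big)\le c_1T. \tag{13}
$$
Moreover, (12) at $z=z_j$ gives
$$
\sum_id_i\sup_{Q_i}|f_j|\lesssim\sum_id_i|k_j(z_i)|^2\lesssim Td_j .
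$$

Apply Lemma C.1 on a disk slightly larger than $\mathbb D$, with $F_0=\Theta$, $\Gamma_j=\partial Q_j$, $\omega_j=d_j$ and $\beta\lesssim T$. Take $\delta=c_2\varepsilon/T^2$, where $c_2$ is a small absolute constant. By (13), the resulting $F$ satisfies $\|F-\Theta\|\le\varepsilon/4$ on $\overline{\mathbb D}$. Since $\Theta$ is unitary on the circle,
$$
\|\mathcal H(G)-\mathcal H(F^{-1})\|\le\varepsilon/2. \tag{14}
$$

The homotopy $\Theta+t(F-\Theta)$ is invertible on the circle, so $\det F$ has exactly $N$ zeros in $\mathbb D$. They all lie in $\mathcal Z$, and none lies on any $\partial Q_j$. Let $N_j$ be the number inside $Q_j$, so that $\sum_jN_j=N$. From now on we omit the cells with $N_j=0$.

Let $G_j$ be the sum of the principal parts of $F^{-1}$ in $Q_j$. Then $\mathcal H(F^{-1})=\sum_j\mathcal H(G_j)$, and
$$
G_j(z)=\frac1{2\pi i}\oint_{\partial Q_j}\frac{F(\zeta)^{-1}}{z-\zeta}\,d\zeta\qquad(z\notin Q_j).
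$$
The boundary $\partial Q_j$ has length $2\sqrt2\,d_j$ and lies within $d_j/2$ of $z_j$. So (4) gives
$$
\|G_j(z)\|\le6/\delta\qquad\text{for }|z-z_j|\ge d_j. \tag{15}
$$

**Reduction 3: Diagonalizing each cell.** Near a zero $\lambda$ of $\det F$, the Smith form writes $F$ as $\operatorname{diag}((z-\lambda)^{n_i})$ multiplied on both sides by invertible holomorphic functions. As $u$ ranges over vector polynomials, the principal parts of $F^{-1}u$ at $\lambda$ therefore form a space of dimension $\sum_in_i$. This is the order of the zero of $\det F$. Hence $\mathcal H(G_j)$ has rank $N_j$.

By the realization theorem [15], a strictly proper rational matrix function whose Hankel matrix has rank $N_j$ has a reachable realization with $N_j$ states, whose eigenvalues are its poles. In the local variable $w=(z-z_j)/d_j$, the poles of $G_j$ lie in $|w|\le\frac12$. By Section 2.2 we can write
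$$
G_j=C_j(wI-A_j)^{-1}B_j
$$
with $(A_j,B_j)$ orthogonal. Then $\|A_j\|,\|B_j\|\le1$. By Parseval's identity, $C_jC_j^*$ is the mean of $G_jG_j^*$ over $|w|=1$. So (15) gives $\|C_j\|\le6/\delta$.

Let $\eta=c_3\varepsilon\delta/T$, where $c_3$ is a small absolute constant. Proposition 2 gives $A_j'=V_j\Lambda_jV_j^{-1}$ with
$$
\|A_j-A_j'\|\le\eta\le\tfrac12,\qquad\|V_j\|=1,\qquad\|V_j^{-1}\|\lesssim\eta^{-31}.
$$
Put $G_j'=C_j(wI-A_j')^{-1}B_j$. The circle $\mathcal C_j$ is $|w|=2$, and there the resolvents of $A_j$, $A_j'$ and $\Lambda_j$ have norm at most 2. Hence $\|G_j-G_j'\|\lesssim\eta/\delta$ on $\mathcal C_j$. Move the contour for the $j$-th term to $\mathcal C_j$, and use Cauchy–Schwarz and (11):
$$
\Big|\sum_jv^\top\mathcal H(G_j-G_j')u\Big|
\lesssim\frac\eta\delta\sum_j\int_{\mathcal C_j}\|u(z)\|\|v(z)\||dz|
\lesssim\frac{\eta T}\delta\|u\|_2\|v\|_2. \tag{16}
$$
For small $c_3$, this is at most $\frac\varepsilon2\|u\|_2\|v\|_2$.

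**Assembly.** Define a diagonal SSM with $N$ states by the blocks
$$
\Lambda=\bigoplus_j(z_jI+d_j\Lambda_j),\qquad
\widetilde B_j=\sqrt{d_j}\,V_j^{-1}B_j,\qquad
\widetilde C_j=\sqrt{d_j}\,C_jV_j .
$$
Its eigenvalues lie inside the circles $\mathcal C_j$, so it is stable. We have $\widetilde C(zI-\Lambda)^{-1}\widetilde B=\sum_jG_j'$, so $\widetilde{\mathcal O}\widetilde{\mathcal K}=\sum_j\mathcal H(G_j')$. By (14) and (16), $\|\mathcal O\mathcal K-\widetilde{\mathcal O}\widetilde{\mathcal K}\|\le\varepsilon$.

The $j$-th block of $\widetilde{\mathcal K}u$ is
$$
\frac1{2\pi i}\oint_{\mathcal C_j}d_j^{-1}(wI-\Lambda_j)^{-1}\widetilde B_ju(z)\,dz .
$$
Its squared norm is $\lesssim\eta^{-62}\int_{\mathcal C_j}\|u(z)\|^2|dz|$. So (11) gives $\|\widetilde{\mathcal K}\|\lesssim\eta^{-31}\sqrt T$. The same argument applied to $\widetilde{\mathcal O}^\top=\mathcal K_\infty(\Lambda,\widetilde C^\top)$ gives $\|\widetilde{\mathcal O}\|\lesssim\sqrt T/\delta$.

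Since $1/\delta\lesssim T^2/\varepsilon$ and $1/\eta\lesssim T^3/\varepsilon^2$, the product of the two norms is $\lesssim T^{96}\varepsilon^{-63}$. This proves Lemma C.3. ∎

### C.4 Returning to the Recurrence

*Proof of Theorem 3.* If $L<N$, first replace $A$ by $\rho A$, where $\rho=1-\varepsilon/(2L)$. This multiplies $\mathcal K_L$ on the right by $\operatorname{diag}(\rho^k)_{k<L}$, so it changes $\mathcal K_L$ by at most $\varepsilon/2$. If $L\ge N$, leave $A$ unchanged.

Next append the columns of $(I-AA^*-BB^*)^{1/2}$ to $B$, which makes the pair orthogonal. It suffices to $\frac\varepsilon2$-track this pair up to infinite length, because the added channels can be deleted afterwards.

Apply Lemma C.3 with accuracy $\varepsilon/2$. In both cases we may take $T\lesssim\ell\log(2/\varepsilon)$. Let $V=\mathcal O^*\widetilde{\mathcal O}$, which is a square matrix. Since $\mathcal O$ is an isometry,
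$$
\|\mathcal K-V\widetilde{\mathcal K}\|\le\varepsilon/2 .
$$
Since $\mathcal K$ has orthonormal rows, $V\widetilde{\mathcal K}$ has a right inverse of norm at most 2. Thus $V$ is invertible, with $\|V^{-1}\|\le2\|\widetilde{\mathcal K}\|$ and $\|V\|\le\|\widetilde{\mathcal O}\|$.

The stable pair $(A',B')=(V\Lambda V^{-1},V\widetilde B)$ has Krylov matrix $V\widetilde{\mathcal K}$, and
$$
\kappa_V(A')\lesssim\ell^{96}\log^{96}(2/\varepsilon)\,\varepsilon^{-63}\lesssim(\ell/\varepsilon)^{96}. \qquad\blacksquare
$$

*Proof of Corollary 3.1.* A finite-dimensional contraction is the orthogonal direct sum of a unitary matrix and a stable one, so assume that $A$ is stable. Take $B=(I-AA^*)^{1/2}$. Apply Theorem 3 with $L=\infty$ and accuracy $\varepsilon/4$, and let $\mathcal K,\mathcal K'$ be the two Krylov matrices.

The matrix $R=\mathcal K^*(\mathcal K'\mathcal K^*)^{-1}$ is a right inverse of $\mathcal K'$, with $\|R\|\le2$ and $\|R-\mathcal K^*\|\le\varepsilon/2$. For the forward shift $S$ we have $A\mathcal K=\mathcal KS$ and $A'\mathcal K'=\mathcal K'S$. Hence
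$$
p(A')-p(A)=(\mathcal K'-\mathcal K)p(S)R+\mathcal Kp(S)(R-\mathcal K^*).
$$
The claim follows from $\|p(S)\|=\max_{|z|\le1}|p(z)|$. ∎

*Proof of Corollary 3.2.* We use the Nehari–Page theorem [17, Chapter 2]: a block Hankel matrix of norm $a$ equals $\mathcal H(\Psi)$ for some $\Psi$ with $\sup\|\Psi\|=a$.

Discard the unreachable states and conjugate so that $(A,B)$ is orthogonal. The Hankel matrix $\mathcal O(A,C)\mathcal K_\infty(A,B)$ maps past inputs to future outputs, so it has norm at most 1. Hence $\|\mathcal O(A,C)\|\le1$.

Let $\varepsilon_1=c_4\varepsilon/\log L$, where $c_4$ is a small absolute constant. Replace $A$ by $\rho A$, with $\rho=1-\varepsilon_1/L$. This conjugates the length-$L$ convolution matrix by $\operatorname{diag}(\rho^k)$, so it changes that matrix by $O(\varepsilon_1)$. It does not increase $\|\mathcal O(A,C)\|$. Append channels to make the pair orthogonal again. Apply Lemma C.3 with accuracy $\varepsilon_1$ and $T=\log(2L/\varepsilon_1)\lesssim\varepsilon^{-1}\log L$.

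By the Nehari–Page theorem, there is a function $G_{\rm out}$ bounded by 1 on the circle that differs from $C(zI-A)^{-1}B$ by a bounded holomorphic function. By (8), $\Psi=G_{\rm out}\Theta$ is holomorphic and bounded by 1 in $\mathbb D$, and $G_{\rm out}=\Psi G$. Let $\mathcal T$ be the transpose of the contraction $v\mapsto\Psi^\top v$. Then
$$
\mathcal O(A,C)\mathcal K=\mathcal H(\Psi G)=\mathcal T\mathcal O\mathcal K .
$$

The operator $\mathcal T$ maps a geometric sequence $(c\lambda^k)_k$ to $(\Psi(\lambda)c\lambda^k)_k$. Hence $\mathcal T\widetilde{\mathcal O}=\mathcal O(\Lambda,\widehat C)$ for some $\widehat C$. The Hankel matrices of $(A,B,C)$ and $(\Lambda,\widetilde B,\widehat C)$ differ by at most $\varepsilon_1$, and
$$
\|\mathcal O(\Lambda,\widehat C)\|\|\widetilde{\mathcal K}\|\lesssim T^{96}\varepsilon_1^{-63}\lesssim(\varepsilon^{-1}\log L)^{159}.
$$

By the Nehari–Page theorem again, the differences $CA^kB-\widehat C\Lambda^k\widetilde B$ are consecutive Fourier coefficients of a function bounded by $\varepsilon_1$. Keeping $L$ of them is convolution with a modulated Dirichlet kernel, whose integral norm is $O(\log L)$. The two convolution matrices of length $L$ therefore differ by $O(\varepsilon_1\log L)$.

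For small $c_4$ the total error is at most $\varepsilon$. Deleting the added channels from $\widetilde B$ gives $\widehat B$. ∎
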